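# Revealing Cluster Structures with Predetermined Regressors: The Exact Role of Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rho, Liu and Ahn cluster the subjects of a mixed data sampling (MIDAS) panel with a concave fusion penalty. They show that the oracle estimator is a local minimizer of their criterion when the smallest group is much larger than $n^{1/2}$. This paper determines when that local minimizer can be found from the data. The regressors need only be predetermined, the number of groups is unknown, and the smallest group may grow arbitrarily slowly. We obtain the separation threshold, with its exact constant, for every polynomial order of the smallest group size and of the condition number of the design. Above the threshold, an explicit local minimizer equals the oracle estimator with probability tending to one. Below it, no procedure recovers the groups consistently. With two or more regressors, feedback raises the threshold exactly when the condition number has a larger polynomial order than the smallest group. In that case the global minimizer of the criterion is strictly suboptimal.

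*Key words:* clustering; exact recovery; mixed data sampling; panel data; penalized regression; predetermined regressors.

## 1 Introduction

Mixed-frequency panels are used mainly for forecasting, and their regressors are seldom strictly exogenous. Weekly unemployment claims, for instance, respond to past shocks to unemployment. Such regressors are also persistent, so some combinations of coefficients are measured far more precisely than others. We ask how far apart groups must be for clustering to be possible under these conditions, and how the answer depends on their size.

Rho, Liu and Ahn (2020), henceforth RLA, combine a linearized MIDAS model with a concave pairwise fusion penalty. Their main result, Theorem 2, shows that the oracle estimator is a local minimizer with probability tending to one. It has three limitations. The smallest group must grow faster than $n^{1/2}$, and faster than $n^{5/7}$ if the number of groups diverges. The proof bounds the errors conditionally on the whole regressor matrix, which excludes feedback. Finally, the criterion can have many local minimizers, and the theorem does not say which to take.

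This paper addresses all three. Let each of $n$ subjects have $p$ coefficients and error scale $\sigma$. Suppose every group has at least $n^{\alpha+o(1)}$ members, and every subject's Gram matrix has eigenvalues between $\tau$ and $n^{\omega+o(1)}\tau$. We prove that the critical distance between group coefficients is

$$
b^*=\sigma\sqrt{\frac{C^*\log n}{\tau}},\qquad C^*=8\alpha+4\max_{0\le u\le1}(1-u^2)(A+Bu)^2, \tag{1}
$$

where $A=\sqrt{2(1-\alpha)}$ and $B=\sqrt{(p-1)(\omega-\alpha)_+}$. For $p\ge2$, our results have the following consequences.

- If $\omega\le\alpha$, then $C^*=8$, the constant for exogenous regressors and known group coefficients. If $\omega>\alpha$, then $C^*>8$.
- If group sizes are proportional to $n$, then $C^*=8+(p-1)(\omega-1)_+$.
- If $\omega>\alpha$, any rule that sees the data only through the least squares sufficient statistics needs a constant of at least $8+4B^2>C^*$.

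For example, take $p=8$ and $\omega=1$. At $\alpha=0,\frac12,1$, the constant $C^*$ is about $23.1$, $15.5$ and $8$. Least squares rules need at least $36$, $22$ and $8$.

The dependence on $\alpha$ is the main finding. It cannot be obtained by estimating each subject separately and taking a union bound. A large group helps in two ways. It locates its own coefficient vector accurately. In addition, only $O(\log n)$ of its members can have regressors sensitive to the uncertainty that the other members leave, and feedback can exploit that uncertainty only through those few.

Section 2 presents the model. Section 3 reviews earlier work and states the results, and Section 4 concludes. Algorithms and proofs are in Sections A and B of the supplementary material.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_V^2=u'Vu$, $\preceq$ for the positive semidefinite order, and $x_+=\max(x,0)$. The unit vectors of $\mathbb R^p$ are $\iota_1,\dots,\iota_p$, and $\Lambda=\log n$. The letter $C$ denotes constants free of $n$.

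## 2 Linearized MIDAS with Predetermined Regressors

### 2.1 The model

Let $z_{it}$ hold the low-frequency covariates of subject $i$, and let $x_{it}$ hold its high-frequency observations. With $M$ the polynomial and Fourier transformation of RLA, put $w_{it}=(z_{it}',(Mx_{it})')'\in\mathbb R^p$. Indexing each response by the date of its regressors, the model is

$$
y_{it}=w_{it}'\gamma_i^0+\varepsilon_{it},\qquad i\le n,\ t\le T. \tag{2}
$$

Let $\mathcal F_{i,t-1}$ be generated by $w_{i1},\dots,w_{it}$ and $y_{i1},\dots,y_{i,t-1}$. We require

$$
E\{\exp(\nu\varepsilon_{it})\mid\mathcal F_{i,t-1}\}\le\exp(\sigma^2\nu^2/2)\quad\text{for all }\nu\in\mathbb R. \tag{3}
$$

The regressors may depend on past errors in any way. Neither stationarity nor mixing is assumed.

### 2.2 A damped recursion

One component of our procedure is recursive least squares with a reduced gain. Drop the index $i$, fix $a\in(1/2,1]$, and put $c=(2a-1)/a^2\in(0,1]$. Starting at period $t_0$ from a vector $\tilde\gamma_{t_0}$ and a matrix $U_{t_0}\succ0$, set $h_t=w_t'U_{t-1}^{-1}w_t$ and

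$$
U_t=U_{t-1}+w_tw_t',\qquad
\tilde\gamma_t=\tilde\gamma_{t-1}+\frac{1-(1+h_t)^{-a}}{h_t}\,U_{t-1}^{-1}w_t\,(y_t-w_t'\tilde\gamma_{t-1}). \tag{4}
$$

There is no update when $w_t=0$. For $\sigma=1$, the evidence against a candidate coefficient $\varphi$ is

$$
F_t(\varphi)=\frac c2\Big\{\|\tilde\gamma_t-\varphi\|_{U_t}^2-\|\tilde\gamma_{t_0}-\varphi\|_{U_{t_0}}^2\Big\}-\frac{2a-1}2\log\frac{\det U_t}{\det U_{t_0}}. \tag{5}
$$

Lemma 3 shows that $\exp F_t(\gamma^0)$ is a supermartingale. This single-regression fact is only a tool here.

## 3 Panel Data and Clustering

### 3.1 Literature review on clustering and feedback

The local oracle property of concave fusion is due to Ma and Huang (2017) and Ma et al. (2020). Stokell, Shah and Tibshirani (2021) point out that such local results hold at separations where no estimator can recover the groups. They prove global results for a different fusion penalty.

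For panels, classification guarantees are given by Bonhomme and Manresa (2015), Su, Shi and Phillips (2016), Dzemski and Okui (2021), Mehrabani (2023), and Zhu, Jin and Han (2026). Some of these papers allow dynamic regressors, but they do not determine an exact threshold. The constant $8$ is known for Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022), which correspond to identical exogenous designs. To our knowledge, (1) is the first exact threshold that accounts for feedback and group size together.

For a single regression, Lai and Wei (1982) showed that feedback can inflate the squared error of least squares by the logarithm of the largest design eigenvalue. Finite-sample bounds are in de la Peña, Klass and Lai (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). Lower bounds for general estimators are in Khamaru et al. (2021) and Lattimore (2023). Our lower bounds borrow from Lai and Wei and from Lattimore the idea of a regressor that tracks a running estimate in order to hide a coefficient.

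Several other devices are borrowed:

- Predictable reweighting appears in Ying, Khamaru and Zhang (2023), and tests built from online predictors in Kirschner et al. (2025).
- The factor $a^2/(2a-1)$ is classical in stochastic approximation (Chung, 1954).
- Searching for subsets that behave like a true group resembles the resilience method of Steinhardt, Charikar and Valiant (2018). Selection by pairwise tests follows Birgé (1983).
- Lemma 6 uses barycentric spanners (Awerbuch and Kleinberg, 2008).
- The last step is the local linear approximation of Zou and Li (2008) and Fan, Xue and Zou (2014).

### 3.2 Clustering based on MIDAS weights

The true groups are $\mathcal G_1,\dots,\mathcal G_G$, with $G\ge2$ and coefficients $\varphi_1^0,\dots,\varphi_G^0$. Put $g_{\min}=\min_k|\mathcal G_k|$ and $b=\min_{k\ne l}\|\varphi_k^0-\varphi_l^0\|$.

Let $W_i$ have rows $w_{it}'$. Write $V_i=W_i'W_i$ and $\mathrm{RSS}_i(\varphi)=\|y_i-W_i\varphi\|^2$. For a set $N$ of subjects, let $V_N=\sum_{i\in N}V_i$ and $\Xi_N=\sum_{i\in N}W_i'\varepsilon_i$, and let $\hat\gamma^{ls}_N$ be the pooled least squares estimate. The oracle estimator is $\hat\gamma_i^{or}=\hat\gamma^{ls}_{\mathcal G_k}$ for $i\in\mathcal G_k$.

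The criterion of RLA is

$$
Q(\gamma)=\frac12\sum_i\mathrm{RSS}_i(\gamma_i)+\sum_{i<j}\rho_\theta(\|\gamma_i-\gamma_j\|,\lambda_1). \tag{6}
$$

We keep it and specify which local minimizer to take. For each $i$, Algorithm 1 builds confidence sets for the group coefficients from the other subjects. Algorithm 2 compares these sets on the data of subject $i$ and returns a starting value $\check\gamma_i$. The estimator $\hat\gamma$ then solves the convex problem

$$
\min_\gamma\ \frac12\sum_i\mathrm{RSS}_i(\gamma_i)+\sum_{i<j}\rho_\theta'(\|\check\gamma_i-\check\gamma_j\|,\lambda_1)\,\|\gamma_i-\gamma_j\|. \tag{7}
$$

Limits are taken as $n\to\infty$ with $p$ fixed. The quantities $T,G,\sigma,\tau,\theta,\lambda_1$ may depend on $n$.

**Assumption 1.** $g_{\min}\ge g$, where the integers $g$ tend to infinity and $\log g/\log n\to\alpha\in[0,1]$.

**Assumption 2.** There are nonrandom $\tau>0$ and $\kappa\ge1$, with $\log\kappa/\log n\to\omega\in[0,\infty)$, such that the event $\mathcal D=\{\tau I\preceq V_i\preceq\kappa\tau I\text{ for all }i\}$ has probability tending to one.

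**Assumption 3.** The penalty $\rho_\theta(\cdot,\lambda_1)$ is concave, nondecreasing and differentiable on $[0,\infty)$, and vanishes at zero. Its derivative is at least $\lambda_1/2$ on $[0,\theta\lambda_1/2]$ and is zero on $[\theta\lambda_1,\infty)$.

**Assumption 4.** The subjects are independent and satisfy (3).

Assumption 1 allows arbitrarily unequal groups. Assumption 2 allows persistence: an intercept and an integrated regressor typically give eigenvalues of orders $T$ and $T^2$. The minimax concave penalty (MCP) used by RLA satisfies Assumption 3 for every $\theta>0$. Assumption 4 implies

$$
E\exp(u'\Xi_N-\sigma^2\|u\|_{V_N}^2/2)\le1\quad\text{for all }u\text{ and }N. \tag{8}
$$

The error assumption of RLA, imposed conditionally on the regressors, also implies (8).

We first record that the mere existence of an oracle local minimizer needs no growth condition on group sizes.

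**Proposition 1.** *Suppose Assumption 3 and (8) hold. Let $\mathcal D'$ be the event that $V_i\preceq\kappa\tau I$ for all $i$ and $V_{\mathcal G_k}\succeq\tau|\mathcal G_k|I$ for all $k$. For $\pi\in(0,1)$, put*
$$\phi^2=\sigma^2\{2p\log(1+\kappa)+4\log(2n/\pi)\}/\tau.$$
*If $\lambda_1>8\kappa\tau\phi/g_{\min}$ and $b>\theta\lambda_1+2\phi/\sqrt{g_{\min}}$, then $\hat\gamma^{or}$ is a strict local minimizer of $Q$ with probability at least $P(\mathcal D')-\pi$.*

Finding that minimizer requires more separation.

**Assumption 5.** For a fixed $\eta\in(0,1)$,
$$b\ge(1+\eta)b^*,\qquad \eta b^*\le\theta\lambda_1\le b^*,\qquad g\lambda_1/(\kappa\tau b^*)\to\infty.$$

With MCP the two tuning conditions can always be met, for example by $\lambda_1=\kappa\tau b^*$ and $\theta=1/(\kappa\tau)$.

**Theorem 1.** *Under Assumptions 1–5, with probability tending to one, problem (7) has the unique solution $\hat\gamma=\hat\gamma^{or}$. On the same event, this solution is a strict local minimizer of $Q$, and $\hat\gamma_i=\hat\gamma_j$ if and only if $i$ and $j$ belong to the same group.*

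### 3.3 Sharpness of the threshold

Fix sequences $g$ and $\kappa$ as in Assumptions 1 and 2. Let $\mathcal P(b_0)$ be the class of models (2) with independent subjects, conditionally $N(0,\sigma^2)$ errors, $g_{\min}\ge g$, $P(\mathcal D)=1$ and $b\ge b_0$.

**Theorem 2.** *Suppose $g\le n/3$ and $T/\log^2n\to\infty$. For every $\eta\in(0,1)$ and every sequence of clustering rules,*
$$
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P((1-\eta)b^*)}P(\text{the rule returns the true partition})<1.
$$
*If $\alpha<1$, this limit is zero.*

**Theorem 3.** *Suppose in addition that $B>0$, and consider rules that depend on the data only through $(W_i'W_i,W_i'y_i)_{i\le n}$. For these rules, the inequality in Theorem 2 holds with $C^*$ replaced by the strictly larger constant $8+4B^2$.*

For tuning parameters fixed in advance, Theorem 3 covers the global minimizer of (6), the iterative algorithm of RLA, and least squares $K$-means. Theorem 1 escapes it because Algorithm 2 uses the time order of the observations.

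**Remark 1.** Theorem 1 assumes independent subjects, martingale difference errors and a nonsingular design for each subject. The assumptions of RLA do not impose these conditions, and neither does Proposition 1. The algorithms use $\sigma,\tau,\omega,\alpha,g,\eta$, but not $G$.

**Remark 2.** The lower bounds are worst cases over all regressor processes, whose laws may depend on the coefficients. If $M$ has full row rank, every such process has the MIDAS form. If a regressor is prescribed, such as an intercept, Theorem 1 still applies, but we do not claim sharpness within that smaller class.

## 4 Conclusion

With predetermined regressors, the oracle estimator can be selected among the local minimizers of the fusion criterion above the threshold (1). Below it, the groups cannot be recovered uniformly. Groups at least as large as the condition number remove the cost of feedback. Our selection rule establishes what is attainable and is not designed for practical speed. A fast version remains open, as do the exact constants for bounded groups and for cross-sectional dependence.

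---

# Supplementary Material

Replacing $(y,w,\gamma)$ by $(y/\sigma,\,w/\sqrt\tau,\,\gamma\sqrt\tau/\sigma)$, we take $\sigma=\tau=1$ throughout. Asymptotic statements are for sufficiently large $n$.

## A Algorithms

### A.1 Confidence sets from the other subjects

Define
$$
C_1=\lceil16(p\omega+p+3)/\eta^2\rceil,\quad J=\lceil(1+\sqrt{2C_1})^p\rceil,\quad C_2=4J(C_1+1),
$$
and put $R=\sqrt{C_1\Lambda}$ and $d_0=\sqrt{8\Lambda}$.

Fix $i$. Consider a vector $\varphi$ and a set $S$ of at least $g-1$ subjects other than $i$. The pair $(\varphi,S)$ is *admissible* if the following hold.

- **(a)** $\|\hat\gamma_j^{ls}-\varphi\|_{V_j}\le R$ for all $j\in S$.
- **(b)** $\|\hat\gamma_N^{ls}-\varphi\|^2_{V_N}\le(1+2C_2)R^2$ for all $N\subset S$ with $|S\setminus N|\le2C_2$.
- **(c)** For all $u\in\mathbb R^p$,
$$\#\{j\in S:\mathrm{RSS}_j(\varphi+u)\le\mathrm{RSS}_j(\varphi)\}\le|S|\,n^{\eta^2/8}e^{-\|u\|^2/8}+C_1.$$

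**Algorithm 1.** For $k=1,2,\dots$:

1. Call an admissible pair *eligible* if its vector is at distance at least $(1+3\eta/4)d_0$ from each of $\psi_1,\dots,\psi_{k-1}$. Stop if there is none, or if $k>n$.
2. Choose an eligible pair $(\psi_k,S_k)$ with $|S_k|$ maximal.
3. Let $\mathcal C_k$ be the set of $\varphi$ such that $(\varphi,S)$ is admissible for some $S$ with $|S\triangle S_k|\le C_2$.

These sets are semialgebraic, so ties can be broken measurably.

### A.2 The starting value of a subject

Put
$$
C(a)=8\alpha+8(1-\alpha)/c+4a^2B^2. \tag{9}
$$
By Lemma 1 we can fix $a\in(1/2,1]$ with $C(a)<(1+\eta)^2C^*$. Let $s=1-c/2\in[1/2,1)$.

Drop the index $i$. For a set $I$ of periods, write
$$
V(I)=\sum_{t\in I}w_tw_t',\qquad L_I(\varphi;u)=\sum_{t\in I}\Big\{w_t'u\,(y_t-w_t'\varphi)-\tfrac12(w_t'u)^2\Big\}.
$$
Let $t_k$ be the largest $t\in\{0,\dots,T\}$ with $\sup_{\varphi\in\mathcal C_k}\|\varphi-\psi_k\|_{V((0,t])}\le1$. Until $t_k$, the coefficient of group $k$ is effectively known for the purposes of this subject.

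For $k\ne l$, let $t^-=\min(t_k,t_l)$ and $t^+=\max(t_k,t_l)$. Split the sample into $I_1=(0,t^-]$, $I_2=(t^-,t^+]$ and $I_3=(t^+,T]$. Let $\bar\psi_k$ minimize
$$\sum_{t\le t^+}(y_t-w_t'\varphi)^2+g\|\varphi-\psi_k\|^2,$$
and define $\bar\psi_l$ likewise. Run (4) from $t_0=t^+$, with starting values $(\bar\psi_k+\bar\psi_l)/2$ and $U=\{gI+V((0,t^+])\}/\Lambda$.

Let $\Pi$ be the law $N(s(\psi_l-\psi_k),\Lambda I/g)$. For $\varphi\in\mathcal C_k$, set
$$
\begin{aligned}
E^{\rm early}_{kl}(\varphi)&=L_{I_1}\Big(\varphi;\frac{\psi_l-\psi_k}2\Big)+\frac{\mathbf 1\{t_l<t_k\}}{2s}\log\int e^{L_{I_2}(\varphi;u)}\,d\Pi(u),\\
E^{\rm late}_{kl}(\varphi)&=\mathbf 1\{t_k<t_l\}\,L_{I_2}\big(\varphi;(1-s)(\psi_l-\varphi)\big)+F_T(\varphi),\\
D_{kl}(\varphi)&=4E^{\rm early}_{kl}(\varphi)+\frac4cE^{\rm late}_{kl}(\varphi)+2\|\varphi-\bar\psi_k\|_U^2 .
\end{aligned}
$$
The early term accumulates evidence against $\varphi$ up to $t_k$, and the late term does so after $t_k$.

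**Algorithm 2.** Let $\mathcal K=\{k:\|\psi_k-\hat\gamma_i^{ls}\|\le\Lambda\}$. Set $\check\gamma_i=\psi_k$ if $k\in\mathcal K$ satisfies
$$\inf_{\mathcal C_k}D_{kl}<\inf_{\mathcal C_l}D_{lk}\quad\text{for all }l\in\mathcal K\setminus\{k\}.$$
At most one $k$ does. If none does, or if some $V_j$ is singular, set $\check\gamma_i=0$.

**Remark 3.** The proofs require only that the true groups be among the sets searched in Algorithm 1. On the event $\mathcal A_i$ of Section B.3, conditions (a) and (c) show that each true group differs in at most $C_2$ subjects from a set
$$\{j\ne i:\|\hat\gamma^{ls}_j-\varphi\|\le R,\ \mathrm{RSS}_j(\varphi)<\mathrm{RSS}_j(\varphi^{(r)})\text{ for all }r\}$$
with at most $J$ vectors $\varphi^{(r)}$. Indeed, take $\varphi$ to be its coefficient and the $\varphi^{(r)}$ to be the other true coefficients within $2R$. There are polynomially many such sets, and the remaining searches involve polynomially many quadratics in a fixed number of variables. Cylindrical decomposition (Basu, Pollack and Roy, 2006) therefore gives polynomial time in a real-number model with exact roots, powers and logarithms. The exponent is very large.

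## B Proofs

### B.1 Lemmas

**Lemma 1.** *$C^*=\inf_{1/2<a\le1}C(a)\ge8$. If $B>0$, then $8<C^*<8+4B^2$, and the maximum in (1) is attained at $u=2B/(A+\sqrt{A^2+8B^2})\in(0,1/\sqrt2]$.*

*Proof.* By Cauchy–Schwarz and the inequality $x(2a-x)\le a^2$,
$$
(1-u^2)(A+Bu)^2\le(1-u^2)(2a-1+u^2)\Big(\frac{A^2}{2a-1}+B^2\Big)\le a^2\Big(\frac{A^2}{2a-1}+B^2\Big).
$$
The right side is $\{C(a)-8\alpha\}/4$. If $A>0$, equality holds when $Au=B(1-2u^2)$ and $a=1-u^2$, which gives the stated $u$. If $A=0$, the maximum of the left side and the infimum of the right side both equal $B^2/4$. Finally, $C(a)\ge8+B^2$, $C(1)=8+4B^2$ and $C'(1)=8B^2$. ∎

The next lemma is the standard self-normalized bound.

**Lemma 2.** *Let $\Xi$ be a random vector and $V\succeq0$ a random matrix with $E\exp(u'\Xi-\|u\|_V^2/2)\le1$ for all $u$. For nonrandom $U\succ0$ and $x>0$,*
$$P\{\|\Xi\|^2_{(U+V)^{-1}}>\log\det(I+U^{-1}V)+2x\}\le e^{-x}.$$

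*Proof.* Integrate over $u\sim N(0,U^{-1})$ and apply Markov's inequality. ∎

**Lemma 3.** *Assume (3). If $t_0\le T$ is a stopping time and the starting values in (4) are $\mathcal F_{t_0}$-measurable, then $E\{\exp F_T(\gamma^0)\mid\mathcal F_{t_0}\}\le1$.*

*Proof.* It suffices to treat one step with $h=h_t>0$. Put
$$H=1+h,\quad \Gamma=1-H^{-a},\quad r=w_t'(\tilde\gamma_{t-1}-\gamma^0),\quad r_+=H^{-a}r+\Gamma\varepsilon_t.$$
Then $\tilde\gamma_t=\tilde\gamma_{t-1}+U_{t-1}^{-1}w_t(r_+-r)/h$. Expanding the squares in (5) gives
$$
F_t(\gamma^0)-F_{t-1}(\gamma^0)=\frac{c\,(Hr_+^2-r^2)}{2h}-\frac{2a-1}2\log H .
$$
By Cauchy–Schwarz,
$$
\Gamma^2=a^2\Big(\int_1^Hx^{-a-1}dx\Big)^2\le a^2\int_1^Hx^{-2}dx\int_1^Hx^{-2a}dx=\frac{h}{cH}(1-H^{1-2a}).
$$
Thus $q=cH/h$ satisfies $1-q\Gamma^2\ge H^{1-2a}$. Write $e^{qr_+^2/2}=E_Ze^{\sqrt qZr_+}$ with $Z$ an independent standard normal. Applying (3) and then integrating over $Z$,
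$$
E(e^{qr_+^2/2}\mid\mathcal F_{t-1})\le\frac1{\sqrt{1-q\Gamma^2}}\exp\frac{qH^{-2a}r^2}{2(1-q\Gamma^2)}\le H^{(2a-1)/2}e^{cr^2/(2h)}.
$$
Hence the exponential of the increment has conditional mean at most one. ∎

### B.2 The oracle estimator

*Proof of Proposition 1.* Apply Lemma 2 to each singleton and each true group $N$, with $U=|N|I$ and $x=\log(2n/\pi)$. With probability at least $P(\mathcal D')-\pi$, the event $\mathcal D'$ holds and $\|\Xi_N\|^2_{(|N|I+V_N)^{-1}}\le\phi^2/2$ for all these sets. Consequently
$$\|\hat\gamma_i^{or}-\gamma_i^0\|\le\phi/\sqrt{g_{\min}},\qquad\|W_i'\varepsilon_i\|\le\sqrt\kappa\,\phi.$$
The vectors $r_i=W_i'(y_i-W_i\hat\gamma_i^{or})$ therefore satisfy $\|r_i\|\le2\kappa\phi$. They sum to zero in each group, so
$$
\sum_ir_i'(\gamma_i-\hat\gamma^{or}_i)=\sum_k\frac1{|\mathcal G_k|}\sum_{i<j\in\mathcal G_k}(r_i-r_j)'(\gamma_i-\gamma_j).
$$
Since $\lambda_1/2>4\kappa\phi/g_{\min}$, expanding the squares shows that for every $\gamma\ne\hat\gamma^{or}$,
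$$
\frac12\sum_i\mathrm{RSS}_i(\gamma_i)+\frac{\lambda_1}2\sum_k\sum_{i<j\in\mathcal G_k}\|\gamma_i-\gamma_j\|>\frac12\sum_i\mathrm{RSS}_i(\hat\gamma^{or}_i). \tag{10}
$$
If $\gamma$ is constant on groups, strictness follows from $V_{\mathcal G_k}\succ0$.

Oracle estimates of different groups are more than $\theta\lambda_1$ apart. Near $\hat\gamma^{or}$, the between-group penalties are thus constant, and each within-group penalty is at least $\lambda_1\|\gamma_i-\gamma_j\|/2$. The claim follows from (10). ∎

### B.3 The calculated estimator

Let $\mathcal A_i$ be the event that $I\preceq V_j\preceq\kappa I$ for all $j\ne i$ and that every pair $(\varphi_k^0,\mathcal G_k\setminus\{i\})$ is admissible. This event and the output of Algorithm 1 are independent of subject $i$.

**Lemma 4.** $P(\bigcap_i\mathcal A_i)\to1$.

*Proof.* We show that $P(\mathcal D\setminus\mathcal A_i)=O(n^{-3})$ uniformly in $i$. On $\mathcal D$, a nonempty $N\subset\mathcal G_k$ satisfies
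$$\|\hat\gamma_N^{ls}-\varphi_k^0\|_{V_N}^2\le2\|\Xi_N\|^2_{(I+V_N)^{-1}},\qquad\log\det(I+V_N)\le p(2+\omega)\Lambda.$$
Lemma 2 with $x=4\Lambda$ and a union bound gives (a). Taking $x=4(1+2C_2)\Lambda$, with a union bound over at most $n(n+1)^{2C_2}$ sets, gives (b).

For (c), fix $S=\mathcal G_k\setminus\{i\}$ and put $L^j(u)=u'W_j'\varepsilon_j-\|u\|_{V_j}^2/2$. We must count the $j\in S$ with $L^j(u)\ge0$. By (a), there are none if $\|u\|>2R$. On the ball $\|u\|\le2R$, each $L^j$ is $3\kappa R$-Lipschitz.

Take a $1/(3\kappa R)$-net of this ball with at most $n^{p\omega+1}$ points. For a net point $v$, let
$$Z_v=\#\{j\in S:V_j\succeq I,\ L^j(v)\ge-1\}.$$
We have $L^j(v/2)=L^j(v)/2+\|v\|^2_{V_j}/8$ and $Ee^{L^j(v/2)}\le1$. Hence $EZ_v\le|S|e^{1/2-\|v\|^2/8}$.

Put $z_v=\frac12|S|n^{\eta^2/8}e^{-\|v\|^2/8}+C_1$. Independence and Chernoff's bound give
$$P(Z_v\ge z_v)\le(e\,EZ_v/z_v)^{z_v}\le(9n^{-\eta^2/8})^{C_1}.$$
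The sum over groups and net points is $O(n^{-3})$. If $v$ is the net point nearest to $u$, the count at $u$ is at most $Z_v$, and $e^{-\|v\|^2/8}\le e^{1/6}e^{-\|u\|^2/8}$. This proves (c). ∎

**Lemma 5.** *On $\mathcal A_i$, Algorithm 1 returns exactly $G$ sets, which can be labeled so that $\varphi_k^0\in\mathcal C_k$. For each $\varphi\in\mathcal C_k$ there is a set $N\subset\mathcal G_k$ with*
$$
|\mathcal G_k\setminus N|\le2C_2+1,\qquad\|\varphi-\varphi_k^0\|^2_{V_N}\le C\Lambda,\qquad\|\varphi-\varphi_k^0\|^2\le C\Lambda/g. \tag{11}
$$

*Proof.* Write $\mathcal G_k^-=\mathcal G_k\setminus\{i\}$, and let $(\varphi,S)$ be admissible. If $|S\triangle\mathcal G_k^-|\le2C_2$, apply (b) to both pairs with $N=S\cap\mathcal G_k^-$. The triangle inequality then gives (11).

If $S$ meets $\mathcal G_l^-$, then $\|\varphi-\varphi_l^0\|\le2R$ by (a). Since $b\ge(1+\eta)d_0$, a volume comparison shows that $S$ meets at most $J$ groups. Each subject in $S\cap\mathcal G_l^-$ is fitted at least as well by one of $\varphi,\varphi_l^0$ as by the other. So (c), applied to both pairs, gives
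$$
|S\cap\mathcal G_l^-|\le(|S|+|\mathcal G_l^-|)\,n^{\eta^2/8}e^{-\|\varphi-\varphi_l^0\|^2/8}+2C_1. \tag{12}
$$
This is at most $2C_1+2$ when $\|\varphi-\varphi_l^0\|\ge(1+\eta/2)d_0$.

Suppose inductively that the sets chosen so far are matched to distinct true groups, with symmetric differences at most $C_2$. By (11), the chosen vectors are within $o(d_0)$ of the matched coefficients. Every unmatched true pair is therefore eligible.

Let $(\psi,S)$ be the next choice. Then $|S|$ is at least the size of every unmatched $\mathcal G_l^-$, and $\psi$ is at least $(1+\eta/2)d_0$ from every matched coefficient. If $\psi$ were also more than $\eta d_0/2$ from every unmatched coefficient, (12) would give
$$|S|\le J(2|S|n^{-\eta^2/8}+2C_1+2).$$
This is impossible because $|S|\ge g-1\to\infty$.

Hence $\|\psi-\varphi_k^0\|\le\eta d_0/2$ for some unmatched $k$. All other coefficients are at least $(1+\eta/2)d_0$ from $\psi$, so $|S\setminus\mathcal G_k^-|\le C_2/2$. Together with $|S|\ge|\mathcal G_k^-|$, this gives $|S\triangle\mathcal G_k^-|\le C_2$.

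The induction continues until all groups are matched, after which no eligible pair can exist. The claims about $\mathcal C_k$ follow from its definition and the first paragraph. ∎

Let $k(i)$ be the group of subject $i$. On $\mathcal A_i$, let $t^{(i)}$ be the time $t_{k(i)}$ computed for that subject. The next lemma shows that few subjects have a late period at all.

**Lemma 6.** *For every outcome, $\#\{i:\mathcal A_i\text{ holds and }t^{(i)}<T\}\le C\Lambda n/g$.*

*Proof.* Outside $\mathcal D$, at most one $\mathcal A_i$ holds. So assume $\mathcal D$, and fix a group $k$.

Let $\mathcal H$ be the set of $u$ such that $\|u\|_{V_N}^2\le C\Lambda$ for some $N\subset\mathcal G_k$ with $|\mathcal G_k\setminus N|\le2C_2+1$, where $C$ is the constant in (11). There is an integer $K=O(\Lambda)$ such that, for each $u\in\mathcal H$, fewer than $K$ members $j$ have $\|u\|^2_{V_j}>1/(4p^3)$.

Among all columns of the matrices $V_j^{1/2}$, $j\in\mathcal G_k$, choose $p$ with the largest absolute determinant. Call their owners a *layer*. By Cramer's rule, every column is a combination of the chosen ones with coefficients in $[-1,1]$. Thus, for every member $i$ and every $u$,
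$$\|u\|_{V_i}^2\le p^3\max_{j\in\text{layer}}\|u\|_{V_j}^2.$$
Remove the layer and repeat among the remaining members, $K$ times or until none remain. At most $pK$ subjects are removed.

Suppose $i$ remains. Each $u\in\mathcal H$ has a layer on which the maximum above is at most $1/(4p^3)$, so $\|u\|_{V_i}\le1/2$. On $\mathcal A_i$, Lemma 5 gives $\mathcal C_k-\varphi_k^0\subset\mathcal H$. Since $\psi_k\in\mathcal C_k$, it follows that $t^{(i)}=T$. Summing over the $G\le n/g$ groups completes the proof. ∎

**Lemma 7.** *On $\mathcal D\cap\mathcal A_i$, for all $k\ne l$, $\varphi\in\mathcal C_k$ and $\varphi^\dagger\in\mathcal C_l$,*
$$D_{kl}(\varphi)+D_{lk}(\varphi^\dagger)\ge\|\varphi^\dagger-\varphi\|^2-4a^2B^2\Lambda-o(\Lambda),$$
*where the remainder is nonrandom.*

*Proof.* By symmetry assume $t_l\le t_k$, and put $\Delta=\varphi^\dagger-\varphi$. For any $u$ and $r\in(0,1)$, the responses cancel in the identity
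$$
\frac2rL_I(\varphi;ru)+\frac2{1-r}L_I(\varphi^\dagger;-(1-r)u)=\|\Delta\|^2_{V(I)}-\|u-\Delta\|^2_{V(I)}. \tag{13}
$$

*First period.* Use (13) with $r=1/2$ and $u=\psi_l-\psi_k$. By the definition of $t_k$ and $t_l$, we have $\|u-\Delta\|_{V(I_1)}\le2$. The terms from $I_1$ thus sum to at least $\|\Delta\|^2_{V(I_1)}-4$.

*Second period.* Put $\ell_2=\log\det\{I+\Lambda V(I_2)/g\}$. The logarithm of the Gaussian integral in $E_{kl}^{\rm early}$ equals
$$\max_v\Big\{L_{I_2}(\varphi;v)-\frac g{2\Lambda}\|v-s(\psi_l-\psi_k)\|^2\Big\}-\frac{\ell_2}2.$$
Evaluate the maximand at $v=su$, where $u=\varphi^\dagger-\psi_k$. Its quadratic penalty is bounded, by (11).

Now apply (13) with $r=s$, noting that $4/c=2/(1-s)$ and $\|u-\Delta\|_{V(I_2)}=\|\varphi-\psi_k\|_{V(I_2)}\le1$. The terms from $I_2$ sum to at least $\|\Delta\|^2_{V(I_2)}-\ell_2/s-C$. Moreover $1/s\le4a^2$, because $4a^2s=(2a-1)^2+1$.

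*Third period.* Both statistics use the same recursion. Put $\ell_3=\log\det\{U+V(I_3)\}-\log\det U$. The parallelogram identity gives
$$
\frac4c\{F_T(\varphi)+F_T(\varphi^\dagger)\}\ge\|\Delta\|^2_{V(I_3)}-\|\bar\psi_k+\bar\psi_l-\varphi-\varphi^\dagger\|_U^2-4a^2\ell_3.
$$
The last terms of $D_{kl}$ and $D_{lk}$ together dominate the squared $U$-norm.

*Summation.* Let $\lambda\ge1$ be the smallest eigenvalue of $V_i$. The determinants telescope, so
$$
\ell_2+\ell_3\le\log\det(I+V_i/g)+2p\log\Lambda\le(p-1)\log(1+\kappa/g)+\lambda+2p\log\Lambda .
$$
Here $(p-1)\log(1+\kappa/g)=B^2\Lambda+o(\Lambda)$. Since $\|\Delta\|\ge2$,
$$\|\Delta\|_{V_i}^2-4a^2\lambda\ge\lambda(\|\Delta\|^2-4)\ge\|\Delta\|^2-4.$$
Adding the three periods proves the lemma. ∎

*Proof of Theorem 1.* Fix $i$, let $k=k(i)$, and condition on the other subjects, within $\mathcal A_i$. Because $w_{t+1}$ is $\mathcal F_t$-measurable, $t_k$ and $t_l$ are stopping times. Evaluate all statistics at $\varphi_k^0$.

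By (3), $\exp L_I(\varphi_k^0;u)$ is a supermartingale in the right endpoint of $I$. So are its mixtures over $u$, and their powers with exponent $1/(2s)\le1$. Optional sampling and Lemma 3 give
$$
E\exp(E_{kl}^{\rm early}+E_{kl}^{\rm late})\le1,\qquad E\{\exp(E_{kl}^{\rm late})\mid\mathcal F_{t_k}\}\le1.
$$
The late term vanishes when $t_k=T$. Removing the conditioning, we obtain for $x>0$
$$
P(\mathcal A_i,\ E_{kl}^{\rm early}+E_{kl}^{\rm late}>x)\le e^{-x},\qquad
P(\mathcal A_i,\ E_{kl}^{\rm late}>x)\le e^{-x}P(\mathcal A_i,\ t^{(i)}<T).
$$

On $\bigcap_j\mathcal A_j$, we have $k\in\mathcal K$, and every $l\in\mathcal K$ satisfies $\|\varphi_l^0-\varphi_k^0\|\le2\Lambda$. There are $O(\Lambda^{p/2})$ such $l$. Sum the two bounds over these $l$ and over $i$, using Lemma 6 for the second. With probability tending to one, for all these pairs,
$$
E_{kl}^{\rm early}+E_{kl}^{\rm late}\le\Lambda+(p+2)\log\Lambda,\qquad E_{kl}^{\rm late}\le\log(n/g)+(p+2)\log\Lambda. \tag{14}
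$$

Next, with $\bar V=gI+V((0,t^+])$,
$$\|\bar\psi_k-\varphi_k^0\|_{\bar V}\le\Big\|\sum_{t\le t^+}w_t\varepsilon_t\Big\|_{\bar V^{-1}}+\sqrt g\,\|\psi_k-\varphi_k^0\|.$$
By Lemma 2 with $x=3\Lambda$ and by (11), this is at most $C\sqrt\Lambda$ for all pairs, with probability tending to one. The last term of $D_{kl}(\varphi_k^0)$ is then bounded. Since $c\le1$, (14) yields
$$
D_{kl}(\varphi_k^0)\le4\Lambda+4(1/c-1)(1-\alpha)\Lambda+o(\Lambda)=\{4\alpha+4(1-\alpha)/c+o(1)\}\Lambda .
$$
Combining this with Lemma 7, (9) and (11),
$$
\inf_{\mathcal C_l}D_{lk}-D_{kl}(\varphi_k^0)\ge\{(1+\eta)^2C^*-C(a)-o(1)\}\Lambda>0.
$$

Algorithm 2 therefore selects the true group of every subject, and $\max_i\|\check\gamma_i-\gamma_i^0\|=o(b^*)$ by (11). By Assumptions 3 and 5, the weights in (7) vanish between groups and are at least $\lambda_1/2$ within groups.

The conditions of Proposition 1 hold with $\pi=1/n$, since then $\phi=O(b^*)$. Inequality (10) identifies $\hat\gamma^{or}$ as the unique solution of (7). The remaining claims were shown in the proof of that proposition. ∎

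### B.4 Proof of Theorem 2

Put $\beta=(1-\eta)b^*/2$. It suffices to bound the average success probability under a prior supported on $\mathcal P(2\beta)$. An *ordinary* subject has regressors $\iota_1,\dots,\iota_p$, followed by zeros.

Suppose first that $B=0$. Use ordinary subjects with coefficients $\pm\beta\iota_p$. Fix $g$ labels of each sign, and draw the others uniformly. The best success probability is at most $\{1-\Phi(-\beta)\}^{n/3}$. This tends to zero, since $\beta^2=2(1-\eta)^2\Lambda$.

Now let $B>0$. Take $u$ from Lemma 1, and put $\bar u=\sqrt{1-u^2}$ and $v=u+A/B$. Then $C^*=8\alpha+4B^2v^2\bar u^2$. Let $d=p-1$ and $T_0=\lfloor(T-p-1)/d\rfloor$, and define
$$
\varrho^{-2T_0}=n^{(1-\eta)(\omega-\alpha)},\quad\delta=1-\varrho^2,\quad x_*^2=n^{\alpha+\eta(\omega-\alpha)/2},\quad x_t=x_*\sqrt\delta\,\varrho^{-t}.
$$
With $H=\sum_{t=1}^{T_0}x_t^2=x_*^2(\varrho^{-2T_0}-1)$, we have
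$$
dT_0\delta=(1-\eta+o(1))B^2\Lambda,\quad T_0\delta^2\to0,\quad g=o(x_*^2),\quad H\to\infty,\quad H=o(\kappa). \tag{15}
$$
Let $Y_t$ be any stationary standard Gaussian sequence with autocorrelations $\varrho^{|j|}$. Since $\sum_j\varrho^{|j|}\le4/\delta=o(T_0)$, second-moment bounds give
$$
\sum_{t\le T_0}Y_t^2=T_0(1+o_P(1)),\qquad\Big(\sum_{t\le T_0}x_tY_t\Big)^2\Big/H=O_P(1/\delta). \tag{16}
$$
Finally, choose $\mu>0$ with $P\{|N(\mu,1)|\le1/\mu\}=1/g$. Then $\mu^2=(2\alpha+o(1))\Lambda$.

**Step 1: an ambiguous stretch of data.** Define a law $\mathbb Q$ consisting of $d$ independent phases of length $T_0$. In phase $j$, take independent standard normals $e_t,f_t$, $t\ge1$, and put
$$
m_t=v\delta u\sum_{r\le t}\frac{e_r}{x_r},\qquad\zeta_t=v\delta\bar u\sum_{r\le t}\frac{f_r}{x_r},\qquad\xi_j^\pm=m_\infty\pm\zeta_\infty .
$$
The observations of the phase are
$$
w_t=x_t\iota_j-\frac{x_t\zeta_{t-1}}\beta\,\iota_p,\qquad y_t=x_tm_{t-1}+e_t. \tag{17}
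$$
Both vectors $\xi^\pm\in\mathbb R^d$ have the law $\Pi_0=N(0,v^2\varrho^2x_*^{-2}I)$.

The residual at the coefficient $(\xi^\pm,\pm\beta)$ is $e_t-v\sqrt\delta Z_t$, where
$$Z_t=\sqrt\delta\sum_{r\ge0}\varrho^r(ue_{t+r}\pm\bar uf_{t+r}).$$
The sequence $Z_t$ satisfies (16), and $\mathrm{Cov}(e_t,Z_t)=u\sqrt\delta$.

Within the phase, conditioning on $\xi_j^\pm$, the past data and $w_t$ amounts to conditioning on $Z_t$ and $(e_r,f_r)_{r<t}$. The conditional law of the residual is therefore
$$N\big(-(v-u)\sqrt\delta\,Z_t,\ \varsigma^2\big),\qquad\varsigma^2=1-u^2\delta.$$

**Step 2: two regression models that can produce it.** For each $\xi$ and each sign, define $P_\xi^\pm$ sequentially. Draw $w_t$ from its conditional law under $\mathbb Q$, given the past data and $\xi^\pm=\xi$. Then generate $y_t$ from (2), with coefficient $(\xi,\pm\beta)$ and a fresh standard normal error.

Compare the $\mathbb Q$-law of $(\xi^\pm,\text{data})$ with $\Pi_0(d\xi)P_\xi^\pm$. The regressor kernels cancel. With $\chi_t$ the standardized innovations from Step 1, the log density ratio is
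$$
\sum\Big[\tfrac12(v-u)^2\delta Z_t^2-\varsigma(v-u)\sqrt\delta Z_t\chi_t+\tfrac12\{(\varsigma^2-1)\chi_t^2-\log\varsigma^2\}\Big],
$$
summed over all phases. Under $\mathbb Q$, the third part has mean and variance $O(T_0\delta^2)=o(1)$. The second is a martingale with variance $O(\Lambda)$. If $\alpha=1$, then $v=u$ and the first two parts vanish. By (15) and (16), the log ratio is
$$
(1-\eta)(1-\alpha)\Lambda+o_P(\Lambda)\ \text{ if }\alpha<1,\qquad o_P(1)\ \text{ if }\alpha=1. \tag{18}
$$

**Step 3: the eigenvalues.** Precede the phases by one observation with regressor $(\mu/\beta)\iota_p$. In phase $j$, put
$$\bar\zeta_j=\sum_tx_t^2\zeta_{t-1}/H,\qquad\Sigma_j=\sum_tx_t^2(\zeta_{t-1}-\bar\zeta_j)^2.$$
The Gram matrix $V$ satisfies
$$
z'Vz=H\sum_{j\le d}\Big(z_j-\frac{\bar\zeta_j}\beta z_p\Big)^2+\frac{\mu^2+\sum_j\Sigma_j}{\beta^2}\,z_p^2. \tag{19}
$$
Under $\mathbb Q$, we have $\bar\zeta_j=O_P(1/x_*)$. Also $x_t(\zeta_\infty-\zeta_{t-1})=v\bar u\sqrt\delta\,Y_t$, where $Y_t=\sqrt\delta\sum_{r\ge0}\varrho^rf_{t+r}$. Hence (16) gives
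$$\Sigma_j=v^2\bar u^2\delta\Big\{\sum Y_t^2-\Big(\sum x_tY_t\Big)^2\Big/H\Big\}=v^2\bar u^2T_0\delta\,(1+o_P(1)).$$
The coefficient of the last term in (19) thus converges in probability to a finite limit of at least $1/(1-\eta)$. So $I\preceq V\preceq(\kappa-1)I$ with $\mathbb Q$-probability tending to one.

We add two safeguards to $P_\xi^\pm$.

- A regressor that would push the largest eigenvalue above $\kappa-1$ is replaced by zero, as are the later regressors of the phases.
- If the smallest eigenvalue is below one after the phases, the regressors $\iota_1,\dots,\iota_p$ are appended.

In all remaining periods, under every law, the regressor is zero and the response is standard normal. Now $I\preceq V\preceq\kappa I$ surely. The safeguards are inactive on paths with $I\preceq V\preceq(\kappa-1)I$, so (18) still bounds the log density ratio on those paths.

**Step 4: the panel.** Form $\lfloor n/(3g)\rfloor$ independent blocks. Each has coefficients $(\xi,\pm\beta)$ with $\xi\sim\Pi_0$. It contains $g$ ordinary subjects of each known label and $g$ *free* subjects with independent uniform labels. Leftover subjects join the first block as ordinary subjects with known labels.

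Shift the coefficients of block $r$ by $4r\beta\iota_p$, and shift its responses accordingly. This known transformation makes all groups at least $2\beta$ apart, and we ignore it below.

A free subject starts with the regressor $(\mu/\beta)\iota_p$. It is *triggered* if its first response lies in $[-1/\mu,1/\mu]$, which has probability $1/g$ under either label. It then continues according to $P_\xi^\pm$ if triggered, and as an ordinary subject otherwise. Given the labels and the vectors $\xi$, this model belongs to $\mathcal P(2\beta)$.

Let $\mathbb P$ be the joint law of the labels, $\xi$ and the data in one block. Define two alternative laws $\mathbb Q^\pm$ as follows.

1. Choose one free subject uniformly and give it the label $\pm$.
2. Draw its first response from $N(\mu,1)$ conditioned on triggering. Draw its remaining data from $\mathbb Q$, and set $\xi=\xi^\pm$.
3. Generate the labels and data of the other subjects with $\xi$ replaced by zero, conditioned on none being triggered.

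The data have the same law under $\mathbb Q^+$ and $\mathbb Q^-$, and they identify the chosen subject. Any guess of the labels is therefore wrong with probability at least $1/2$ under one of these laws.

The density $d\mathbb Q^\pm/d\mathbb P$ has three factors. The choice of subject, its label and the first responses contribute at most
$$g^{-1}\cdot2\cdot(1-1/g)^{-(g-1)}\cdot ge^2\le2e^3.$$
Replacing $\xi$ by zero for at most $6g$ subjects contributes a log ratio that is conditionally $N(r/2,r)$, with $r\le6g\|\xi\|^2=o_P(1)$. The third factor is controlled by (18).

Thus, on events of $\mathbb Q^\pm$-probability tending to one, the density is at most $K$, where $K=n^{(1-\eta/2)(1-\alpha)}$ if $\alpha<1$ and $K=3e^3$ if $\alpha=1$. The Bayes error in each block is at least $1/(3K)$.

The true partition determines all labels, and the blocks are independent. The success probability is therefore at most
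$$\{1-1/(3K)\}^{\lfloor n/(3g)\rfloor}.$$
This is bounded away from one, and it tends to zero if $\alpha<1$. ∎

### B.5 Proof of Theorem 3

Keep $T_0,\delta,x_t,x_*,H$ from Section B.4. Put
$$
\mu^2=2(1-\eta)\Lambda,\quad\Omega=(1-\eta)B^2\Lambda,\quad\beta_1^2=(1-\eta)(\mu^2+\Omega),\quad\beta=\beta_1\frac{(1-\eta)\mu^2+\Omega}{\mu^2+\Omega}.
$$
Then $2\beta\ge(1-\eta)^2\sqrt{(8+4B^2)\Lambda}$. Since $\eta$ is arbitrary, it suffices to treat $\mathcal P(2\beta)$.

Use the same blocks, now with $\xi\sim N(0,s_0^2I)$ and $s_0^2=n^{-\alpha-\eta(\omega-\alpha)/4}$. Note that $gs_0^2\to0$ and $s_0x_*\to\infty$.

A free subject with label $\pm$ has errors $\mp e_t$, where the $e_t$ are independent standard normals. Its first observation, indexed by $0$, has regressor $(\mu/\beta_1)\iota_p$. With $\Phi'$ the standard normal density, the subject is then triggered with probability
$$\mathbf 1\{|e_0|\le\mu\}\big/\{2\mu n\,\Phi'(e_0)\}\le1.$$
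Triggering thus has probability $1/n$, and given triggering, $e_0$ is uniform on $[-\mu,\mu]$.

An untriggered subject continues as an ordinary one. A triggered subject runs $d$ phases with the regressors in (17), using $\beta_1$ for $\beta$ and $\zeta_t=\delta\sum_{1\le r\le t}e_r/x_r$. Here the $e_r$ are those of the current phase. We keep the safeguards. By (19), they are inactive with probability tending to one, because $\sum_j\Sigma_j=\Omega(1+o_P(1))$.

Let $\Delta$ be the least squares error of a triggered subject when its errors are $+e_t$. Within a phase, put $Y_t=\sqrt\delta\sum_{r\ge0}\varrho^re_{t+r}$, so that $Y_t=\sqrt\delta e_t+\varrho Y_{t+1}$. The last regressor equals $(\sqrt\delta Y_t-x_t\zeta_\infty)/\beta_1$. The products $e_tY_{t+1}$ are uncorrelated, so (16) gives
$$
\sqrt\delta\Big\{\sum Y_te_t-\frac{\sum x_tY_t\,\sum x_te_t}H\Big\}=\delta\sum e_t^2+O_P(\sqrt{T_0\delta})=T_0\delta\,(1+o_P(1)).
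$$
Partialling out the first $d$ regressors yields
$$
\Delta_p=\beta_1\frac{\mu e_0+\Omega(1+o_P(1))}{\mu^2+\Omega(1+o_P(1))},\qquad
\Delta_j=\frac{\sum x_te_t}H+\frac{\bar\zeta_j\Delta_p}{\beta_1}=O_P(1/x_*)\quad(j\le d). \tag{20}
$$
The $o_P(1)$ terms and the Gram matrix do not involve $e_0$.

The panel has between $n/6$ and $n/3$ free subjects. So exactly one is triggered with probability bounded away from zero. Condition on this event, and reveal that subject's identity and all other labels. Its label is still uniform. Its sufficient statistics are equivalent to its Gram matrix and
$$\hat\gamma^{ls}=\big(\xi\mp(\Delta_1,\dots,\Delta_d),\ \pm(\beta-\Delta_p)\big).$$

We make two replacements, each costing $o(1)$ in total variation. Since $gs_0^2\to0$, the other subjects of its block may be generated with $\xi=0$. Since $\Delta_j=o_P(s_0)$ for $j\le d$, the first $d$ coordinates of $\hat\gamma^{ls}$ may then be replaced by an independent $N(0,s_0^2I)$ vector.

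Only the last coordinate now depends on the label. Condition on the variables of the phases. By (20) and the choice of $\beta$, with probability tending to one, $\beta-\Delta_p$ is uniform on an interval of length at most $3\beta_1$ that contains $[-c_0\beta_1,c_0\beta_1]$, for a constant $c_0>0$.

The laws of $\pm(\beta-\Delta_p)$ therefore share mass at least $2c_0/3$. Every rule based on the sufficient statistics misclassifies this subject with probability bounded away from zero. The inequality $C^*<8+4B^2$ was proved in Lemma 1. ∎
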